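# Near-Isometric Alignment of Point Clouds without Extra Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two representations of $N$ items in $\mathbb R^d$ have the same pairwise distances up to a factor $e^{\pm\varepsilon}$. We study how close to an isometry an invertible map of $\mathbb R^d$ carrying one onto the other can be. Earlier guarantees, due to Damelin and Fefferman, have constants that depend on the dimension and on the number of points. We show that, for $3\le N\le 2d$, the optimal distortion is of order $1/\log(1/\varepsilon)$, with absolute constants. For $N>2d$ a second term, $\sqrt{\log(N/d)/d}$, is unavoidable. In the small-distortion regime, the sum of the two terms is the exact order whenever $N$ is polynomial in $d$, and for all $N$ once $\varepsilon$ is polynomially small in $dN$. As $d\to\infty$, alignment with vanishing distortion is always possible if and only if $\varepsilon\to0$ and $\log N=o(d)$. The upper bounds are attained by smooth diffeomorphisms and by invertible ReLU networks, while the lower bounds hold for all homeomorphisms.

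## 1. Introduction

Many learning tasks produce two representations $x_1,\dots,x_N$ and $y_1,\dots,y_N$ of the same items in $\mathbb R^d$, such as the features computed by two networks. Their similarity is usually judged from pairwise distances or inner products (Kornblith et al., 2019; Huh et al., 2024). Transferring new points between the representations requires a map of the whole feature space. This leads to the problem
$$
\min_{\Phi}\ \operatorname{dis}(\Phi)\quad\text{subject to}\quad \Phi(x_j)=y_j\ \text{ for all } j\le N, \tag{A}
$$
where $\Phi$ ranges over the homeomorphisms of $\mathbb R^d$ and the *distortion* of an injective map $g$ is
$$
\operatorname{dis}(g)\triangleq\sup_{x\ne x'}\left|\log\frac{\|g(x)-g(x')\|}{\|x-x'\|}\right|.
$$
Problem (A) also describes the best conditioning with which an invertible network can memorize a data set. Conditioning governs the numerical invertibility of such networks (Behrmann et al., 2021).

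There are two established approaches to (A). The first is Procrustes analysis, which fits a rigid motion. Its guarantees depend on the dimension or on the shape of the configuration (Alestalo et al., 2001; Arias-Castro et al., 2020), and this is unavoidable. By Johnson and Lindenstrauss (1984), the points $0,e_1,\dots,e_d$ have a copy of distortion $\varepsilon$ in a subspace of dimension $O(\varepsilon^{-2}\log d)$. For large $d$, the only affine map matching the two configurations is therefore singular.

The second approach allows nonlinear maps and goes back to John (1961) and Tukia and Väisälä (1984). Damelin and Fefferman (2014a) posed (A) for finite sets. They proved that a correspondence between at most $d$ points extends to a diffeomorphism of distortion $\eta$, provided that its own distortion is below a threshold depending on $\eta$ and $d$. They also showed that orientation obstructs the extension of larger sets, and they treated such sets with constants depending on both $d$ and $N$ (Damelin and Fefferman, 2014b; see also Damelin, 2021). This leaves open whether any guarantee survives when $d$ and $N$ are large and the accuracy of the data is fixed, which is the usual situation in representation learning. Mahabadi et al. (2018, Open Problem 1) raise the same question of uniformity in the more permissive setting where the extension may use additional coordinates.

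This paper constructs solutions of (A) with the following properties.

- **(P-i)** The map interpolates the data exactly and is invertible on $\mathbb R^d$ itself, with no padding.
- **(P-ii)** It is smooth, and it is a rigid motion outside some ball.
- **(P-iii)** Its distortion tends to zero with the distortion $\varepsilon$ of the data, at a rate independent of $d$ and $N$.

We show that all three properties can be guaranteed exactly when $N\le 2d$, and that the optimal rate is then $1/\log(1/\varepsilon)$. For more points, (P-iii) holds up to an additive term that vanishes whenever $\log N=o(d)$. For polynomially many points we determine the order of this term.

Two constructions are needed. When the dimension is high compared with $1/\varepsilon$, we turn one configuration into the other along the flow of an equilibrium layer whose Jacobian is almost skew-symmetric. When the data are very accurate, we glue together the Procrustes solutions of all clusters, at all scales, by localized rotations.

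### Outline of the Paper

Section 2 records the classical facts that we use and defines the quantity under study. Section 3 states the upper bounds, the lower bounds and their consequences. Section 4 describes the range of parameters in which the exact order remains open. All proofs are in Section 5.

### Notation

Throughout, $d\ge2$ and logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Smooth means $C^\infty$. The letters $c$ and $C$ denote positive absolute constants, and a subscript $a$ marks dependence on $a$.

## 2. Preliminaries

### 2.1 Background

We use four published results.

- **(B1)** A $\lambda$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a $\lambda$-Lipschitz extension to $\mathbb R^d$ (Kirszbraun, 1934).
- **(B2)** If $\nu$ is uniform on the unit sphere of $\mathbb R^d$ and $\|z\|=1$, then $\mathbb P(|\langle\nu,z\rangle|>t)\le2e^{-dt^2/2}$ (Ball, 1997).
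- **(B3)** Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ (Powers and Størmer, 1970).
- **(B4)** Every continuous piecewise affine map on $\mathbb R^d$ with finitely many pieces is computed by a ReLU network (Arora et al., 2018).

Distortion is subadditive under composition. If $h:\mathbb R^d\to\mathbb R^d$ is $\lambda$-Lipschitz with $\lambda\le1/2$, then the contraction principle shows that $\mathrm{id}+h$ is a homeomorphism, and its distortion is at most $2\lambda$. It is a diffeomorphism when $h$ is smooth.

### 2.2 Rotation Matrices

Every $M\in SO(d)$ is an orthogonal direct sum of an identity map and planar rotations through angles in $[-\pi,\pi]$. On this interval $|\omega|\le\frac\pi2|e^{i\omega}-1|$. Hence $M=e^A$ for a skew-symmetric matrix $A$ satisfying
$$
\|A\|\le\pi,\qquad \|Az\|\le\tfrac\pi2\|(M-I)z\|\quad(z\in\mathbb R^d). \tag{1}
$$
An orthogonal matrix of determinant $-1$ has $-1$ as an eigenvalue.

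### 2.3 Alignments

**Definition 2.1 (Correspondences and Alignments).** A *$(d,N,\varepsilon)$-correspondence* is a map $f:X\to\mathbb R^d$ with $X\subset\mathbb R^d$, $2\le|X|\le N$ and $\operatorname{dis}(f)\le\varepsilon$. An *alignment* of $f$ is a smooth diffeomorphism of $\mathbb R^d$ that extends $f$ and agrees with a rigid motion outside some ball. Rigid motions may reverse orientation.

**Definition 2.2 (Worst-Case Distortion).** We set
$$
\Delta(d,N,\varepsilon)\triangleq\sup_f\ \inf_\Phi\ \operatorname{dis}(\Phi),
$$
where $f$ ranges over the $(d,N,\varepsilon)$-correspondences and $\Phi$ over all homeomorphisms of $\mathbb R^d$ extending $f$. We also set
$$
\kappa(d,N)\triangleq\begin{cases}0,&N\le2d,\\ \sqrt{\log(N/d)/d},&N>2d.\end{cases}
$$

## 3. Main Results

We state two upper bounds, which cover complementary ranges of $\varepsilon$, and then a lower bound. Their consequences for (A) follow.

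### 3.1 Alignment in High Dimension

The first result allows exponentially many points. It makes no assumption on their separation, general position or orientation.

**Theorem 1 (Alignment by a Flow).** *Suppose that $\sigma\triangleq\varepsilon+3\sqrt{(\log N)/d}\le1/2$. Then every $(d,N,\varepsilon)$-correspondence has an alignment $\Phi$ with*
$$
\operatorname{dis}(\Phi)<\frac{\pi^2}{4\log(2/\sigma)}.
$$
*It is the flow of a smooth, compactly supported, time-dependent vector field, followed by a rotation.*

### 3.2 Alignment of Accurate Data

The bound of Theorem 1 stops improving once $\varepsilon$ falls below $\sqrt{(\log N)/d}$. The next result handles small $\varepsilon$.

**Theorem 2 (Alignment by Localized Rotations).** *Suppose that $0<\varepsilon\le\min\{c,(14dN)^{-40}\}$ and $\kappa(d,N)\le c$. Then every $(d,N,\varepsilon)$-correspondence has an alignment $\Phi$ with*
$$
\operatorname{dis}(\Phi)\le C\left(\frac1{\log(1/\varepsilon)}+\kappa(d,N)\right).
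$$

### 3.3 Optimality

Neither term in Theorem 2 can be reduced, even by giving up smoothness.

**Theorem 3 (Lower Bound).** *For all $N\ge3$ and $0<\varepsilon\le1/2$,*
$$
\Delta(d,N,\varepsilon)\ge c\left(\frac1{\log(1/\varepsilon)}+\min\{\kappa(d,N),1\}\right).
$$

For polynomially many points, the ranges of the two upper bounds meet.

**Corollary 4 (The Optimal Distortion).** *Fix $a\ge2$. If $3\le N\le d^a$, $0<\varepsilon\le c_a$ and $\kappa(d,N)\le c$, then*
$$
c\left(\frac1{\log(1/\varepsilon)}+\kappa(d,N)\right)\le\Delta(d,N,\varepsilon)\le C_a\left(\frac1{\log(1/\varepsilon)}+\kappa(d,N)\right),
$$
*and the upper bound is attained by alignments. In particular, for $3\le N\le2d$ and $\varepsilon\le c$, the optimal distortion is of order $1/\log(1/\varepsilon)$ with absolute constants.*

Thus, in the Damelin–Fefferman theorem, the threshold can be taken to be $e^{-C/\eta}$ in every dimension and for up to $2d$ points. The form of this threshold is optimal. So is the number $2d$, since $\kappa(d,2d+1)>0$.

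**Corollary 5 (Capacity of Near-Isometric Alignment).** *Let $d\to\infty$, with $N=N(d)\ge3$ and $\varepsilon=\varepsilon(d)\in(0,1/2]$. Then $\Delta(d,N,\varepsilon)\to0$ if and only if $\varepsilon\to0$ and $\log N=o(d)$.*

**Remark 6 (Discussion: The Price of Orientation).** In a fixed dimension, two simplices of which exactly one is reflected rule out alignment with vanishing distortion. Theorems 2 and 3 show that the worst conflict of this kind costs a distortion of order $\kappa(d,N)$. For a subexponential number of points, this cost vanishes as the dimension grows.

### 3.4 Invertible Networks

The lower bound applies to every continuous invertible architecture on $\mathbb R^d$. The upper bounds transfer to ReLU networks.

**Corollary 7 (Well-Conditioned Memorization).** *Let $\Phi$ be an alignment of $f$ and let $\eta>0$. There is a bijection $\Psi$ of $\mathbb R^d$ extending $f$ such that $\Psi$ and $\Psi^{-1}$ are ReLU networks and $\operatorname{dis}(\Psi)\le\operatorname{dis}(\Phi)+\eta$.*

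We make no claim about the size of these networks.

## 4. Conclusion

Approximate agreement of pairwise distances guarantees a near-isometric change of coordinates of the whole feature space, provided that the number of points is subexponential in the dimension. No additional coordinates are required.

In the small-distortion regime, our upper and lower bounds match in three ranges:

- when $N$ is polynomial in $d$;
- when $\varepsilon\le(14dN)^{-40}$;
- when $d\ge\varepsilon^{-b}\log N$ for a fixed $b>0$.

For superpolynomial $N$ and intermediate $\varepsilon$, we do not know whether the order in Theorem 3 is attained. Theorem 1 still applies there, with $1/\log(d/\log N)$ in place of $\kappa(d,N)$.

## 5. Proofs

We begin with three general lemmas. The lemmas specific to one construction appear with the theorem they serve.

### 5.1 Technical Lemmas

**Lemma 8 (Smooth Extension).** *Let $Y\subset\mathbb R^d$ be finite, let $g:Y\to\mathbb R^d$ be $\lambda$-Lipschitz and let $\lambda'>\lambda$. Then $g$ has a smooth, compactly supported, $\lambda'$-Lipschitz extension to $\mathbb R^d$.*

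**Proof.** Extend $g$ by (B1) and compose with the nearest-point projection onto a ball containing $g(Y)$. This gives a bounded $\lambda$-Lipschitz extension. Multiply it by a compactly supported cutoff that takes values in $[0,1]$, equals $1$ on $Y$ and has a very small gradient. The Lipschitz constant increases by an arbitrarily small amount.

Mollification preserves the Lipschitz bound and changes the values on $Y$ arbitrarily little. Restore those values by adding vector multiples of fixed, disjointly supported smooth bumps. ∎

**Lemma 9 (Inner Products and Procrustes Error).** *Let $g$ map $\Gamma\subset\mathbb R^d$ into $\mathbb R^d$, with $\operatorname{dis}(g)\le\delta\le1/2$.*

*(i) For all $x,y,z\in\Gamma$,*
$$
|\langle g(x)-g(z),g(y)-g(z)\rangle-\langle x-z,y-z\rangle|\le6\delta\left(\|x-z\|^2+\|y-z\|^2\right).
$$

*(ii) If $1\le|\Gamma|\le N$, then some $R\in O(d)$ satisfies*
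$$
\|g(x)-g(y)-R(x-y)\|\le5N\sqrt\delta\,\operatorname{diam}\Gamma\qquad(x,y\in\Gamma).
$$

**Proof.** Squared distances change by a relative amount of at most $e^{2\delta}-1\le4\delta$. Polarization and the inequality $\|x-y\|^2\le2\|x-z\|^2+2\|y-z\|^2$ give (i).

For (ii), fix $z\in\Gamma$. Let $U$ and $V$ have columns $x-z$ and $g(x)-g(z)$, for $x\in\Gamma$, and write $|U|=(U^\top U)^{1/2}$. Polar decomposition gives $\|VU^\top\|_1=\||V||U|\|_1\ge\operatorname{tr}(|V||U|)$. Hence, by (B3) and (i),
$$
\begin{aligned}
\min_{R\in O(d)}\|RU-V\|_F^2&=\|U\|_F^2+\|V\|_F^2-2\|VU^\top\|_1\le\big\||U|-|V|\big\|_F^2\\
&\le\|U^\top U-V^\top V\|_1\le12\,\delta N^{3/2}(\operatorname{diam}\Gamma)^2.
\end{aligned}
$$
The difference of two columns of $RU-V$ has norm at most $\sqrt2\,\|RU-V\|_F$. This proves (ii). ∎

The next lemma provides a reflection that barely moves any difference of data points. A random direction would give $\log N$ in place of $\log(N/d)$. We use Maurey's sampling argument (see Carl and Pajor, 1988), together with the fact that generic optimal transport graphs are determined by their degrees (compare Gordon and Petrov, 2017). Jain (2026) obtains a saving of the same kind in the Johnson–Lindenstrauss lemma.

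**Lemma 10 (An Almost Orthogonal Direction).** *There is an absolute constant $C_0$ with the following property. If $N>2d$ and $X\subset\mathbb R^d$ has at most $N$ points, then some unit vector $\nu$ satisfies*
$$
|\langle\nu,x-x'\rangle|\le C_0\,\kappa(d,N)\,\|x-x'\|\qquad(x,x'\in X).
$$

**Proof.** For each ordered pair $p=(x,x')$ of distinct points, put $a_p=x-x'$. Choose numbers $\ell_p\in[\|a_p\|,2\|a_p\|]$ that are linearly independent over $\mathbb Q$. Let $B$ be the convex hull of $0$ and the vectors $a_p/\ell_p$.

Regard a vector $m=(m_p)$ of non-negative integers as a directed multigraph on $X$. Call it *cheapest* if it minimizes $\sum_p\ell_pm_p$ among the multigraphs with the same in-degrees and out-degrees. By rational independence, each pair of degree sequences has at most one cheapest multigraph. Thus at most $\binom{N+k}{k}^2$ cheapest multigraphs have at most $k$ edges.

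Let $z\in B$. Choose real weights $\xi_p\ge0$ that minimize $\sum_p\ell_p\xi_p$ subject to $\sum_p\xi_pa_p=z$. The minimum is at most $1$. Every multigraph $m$ supported on $\{p:\xi_p>0\}$ is cheapest. Indeed, a cheaper $m'$ with the same degrees would satisfy $\sum_pm'_pa_p=\sum_pm_pa_p$, and $\xi+t(m'-m)$ would improve on $\xi$ for small $t>0$.

Let $Z$ equal $a_p/\ell_p$ with probability $\ell_p\xi_p$, and $0$ with the remaining probability. Then $\mathbb EZ=z$ and $\|Z\|\le1$. The mean of $k\ge1$ independent copies has mean squared error at most $1/k$, so some outcome lies within $k^{-1/2}$ of $z$. That outcome equals $k^{-1}\sum_pm_pa_p/\ell_p$ for a cheapest $m$ with at most $k$ edges. Therefore $B$ is covered by $\binom{N+k}k^2$ balls of radius $k^{-1/2}$.

Put $\varrho=N/d>2$ and $k=\lfloor c_0d/\log\varrho\rfloor$, where $c_0$ is a small absolute constant. If $k=0$, any $\nu$ works once $C_0\ge c_0^{-1/2}$. Otherwise, since $t\mapsto t\log(2eN/t)$ increases on $(0,N]$,
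$$
2\log\binom{N+k}k\le2k\log\frac{2eN}k\le2c_0d\,\frac{\log\big(2e\varrho\,(\log\varrho)/c_0\big)}{\log\varrho}<d\log2.
$$
The last inequality holds for all $\varrho\ge2$ when $c_0$ is small enough. Comparing volumes shows that $B$ does not contain the ball of radius $2k^{-1/2}$ about $0$.

By separation, some unit vector $\nu$ satisfies $\langle\nu,a_p\rangle\le2k^{-1/2}\ell_p\le4k^{-1/2}\|a_p\|$ for all $p$. Using both orders of each pair gives the claim. ∎

### 5.2 Proof of Theorem 1

Say that a vector field $v$ has *strain at most $\gamma$* if
$$
|\langle v(x)-v(y),x-y\rangle|\le\gamma\|x-y\|^2\qquad(x,y\in\mathbb R^d).
$$
This condition is preserved by convex combinations of fields. By Grönwall's inequality, flowing along such fields for time $T$ produces distortion at most $\gamma T$.

Kirszbraun's theorem preserves one quadratic inequality, whereas a strain bound consists of two. We encode both by storage functions of one linear system, using the required supply of Willems (1972). We diagonalize the two storage functions simultaneously, as in balanced realizations (Moore, 1981). We then place a Kirszbraun extension in each coordinate, so that both functions act as diagonal certificates for an equilibrium layer (compare Revay et al., 2020).

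**Lemma 11 (Vector Fields of Small Strain).** *Let $a_j,b_j\in\mathbb R^d$, for $j$ in a finite set, and put $z_j(\zeta)=(\operatorname{Re}\zeta)a_j+(\operatorname{Im}\zeta)b_j$ for $\zeta\in\mathbb C$. Suppose that $L>1$ and*
$$
\|z_j(i\zeta)-z_{j'}(i\zeta)\|\le L\,\|z_j(\zeta)-z_{j'}(\zeta)\|\qquad\text{for all }j,j',\zeta. \tag{2}
$$
*Then, for every $\gamma>\pi/(4\operatorname{artanh}(1/L))$, there is a smooth, compactly supported vector field $v$ of strain at most $\gamma$ with $v(a_j)=b_j$ for all $j$.*

**Proof.** It suffices to find a smooth *bounded* field for every such $\gamma$. Indeed, multiplying by a cutoff $\chi$ with values in $[0,1]$, equal to $1$ at each $a_j$, increases the strain by at most $\sup\|v\|\sup\|\nabla\chi\|$. This can be made arbitrarily small.

**Step 1 – A polynomial.** Choose $0<r<1/L$ and $0<\rho<1$ with $\pi/(4\operatorname{artanh}(\rho r))<\gamma$. On the open unit disc $|\operatorname{Re}\arctan\zeta|<\pi/4$, and $\arctan(it)=i\operatorname{artanh}t$ for $0<t<1$.

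The Taylor polynomials $q$ of $\arctan(\rho\zeta)$ are odd, have real coefficients, and converge uniformly on the closed unit disc. For $q$ of sufficiently high degree $m$, the real polynomial
$$
p(\zeta)=\frac{i\,q(\zeta)}{q(ir)}=\sum_{k=1}^mp_k\zeta^k
$$
therefore satisfies
$$
p(ir)=i,\qquad\gamma_0\triangleq\max_{|\zeta|=1}|\operatorname{Re}p(\zeta)|<\gamma.
$$

**Step 2 – Two quadratic forms.** For a finitely supported real sequence $u=(u_1,u_2,\dots)$, put
$$
E_\pm(u)=\sum_{t\ge1}\Big(\gamma u_t^2\pm u_t\sum_{k=1}^mp_ku_{t+k}\Big).
$$
With $\hat u(\omega)=\sum_tu_te^{it\omega}$, Parseval's identity gives
$$
E_\pm(u)=\frac1{2\pi}\int_0^{2\pi}\big(\gamma\pm\operatorname{Re}p(e^{i\omega})\big)|\hat u(\omega)|^2\,d\omega\ge(\gamma-\gamma_0)\sum_tu_t^2.
$$
For $s\in\mathbb R^m$, define
$$
P_\pm(s)=\inf\{E_\pm(u):(u_1,\dots,u_m)=s\}.
$$
These are squared quotient seminorms of inner-product norms, so they are quadratic forms. They are positive definite because $P_\pm(s)\ge(\gamma-\gamma_0)\|s\|^2$.

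Write $S(x,s)=(x,s_1,\dots,s_{m-1})$. Prepending a number $x$ to $u$ changes $E_\pm$ by $\gamma x^2\pm x\sum_kp_ku_k$. Taking infima yields the case $x\in\mathbb R$, $s\in\mathbb R^m$ of
$$
P_\pm(S(x,s))\le P_\pm(s)+\gamma\|x\|^2\pm\Big\langle x,\sum_kp_ks_k\Big\rangle. \tag{3}
$$
Extend $P_\pm$ to $s\in(\mathbb R^d)^m$ by summing over the $d$ coordinates. Then (3) holds for $x\in\mathbb R^d$ and $s\in(\mathbb R^d)^m$.

Two positive definite forms can be diagonalized simultaneously. Hence there are an invertible real $m\times m$ matrix $W$ and numbers $\mu_l>0$ such that, with $(Ws)_l=\sum_kW_{lk}s_k$,
$$
P_+(s)=\sum_l\|(Ws)_l\|^2,\qquad P_-(s)=\sum_l\mu_l\|(Ws)_l\|^2. \tag{4}
$$

**Step 3 – The equilibrium layer.** Put $\zeta_l=\sum_kW_{lk}(ir)^{k-1}$ and fix $\lambda\in(rL,1)$. For each $l$, condition (2) shows that the assignment $z_j(\zeta_l)\mapsto z_j(ir\zeta_l)$ is well defined and $rL$-Lipschitz. Lemma 8 extends it to a smooth, bounded, $\lambda$-Lipschitz map $T_l$. For $x\in\mathbb R^d$, consider the equations
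$$
(Ws)_l=T_l\big((WS(x,s))_l\big),\qquad l=1,\dots,m. \tag{5}
$$
By (3), $P_+(S(0,s))\le P_+(s)$. Thus (5) is the fixed-point equation of a $\lambda$-contraction in the norm $P_+^{1/2}$, and it has a unique solution $s(x)$. This solution is bounded because the $T_l$ are bounded, and it is smooth by the implicit function theorem. Define
$$
v(x)=\sum_kp_ks_k(x).
$$

**Step 4 – Interpolation.** Take $x=a_j=z_j(1)$ and $s_k=z_j((ir)^k)$. Since $z_j$ is real-linear, $(WS(x,s))_l=z_j(\zeta_l)$ and $(Ws)_l=z_j(ir\zeta_l)$. So this $s$ solves (5), and $v(a_j)=z_j(p(ir))=z_j(i)=b_j$.

**Step 5 – Strain.** Let $h=x-y$ and $\tilde s=s(x)-s(y)$. Subtracting two instances of (5) gives $\|(W\tilde s)_l\|\le\|(WS(h,\tilde s))_l\|$ for every $l$. By (4) and then (3),
$$
P_\pm(\tilde s)\le P_\pm(S(h,\tilde s))\le P_\pm(\tilde s)+\gamma\|h\|^2\pm\langle h,v(x)-v(y)\rangle.
$$
The two signs together give the strain bound. ∎

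The path below is the one used by Alexander (1985) in $\mathbb R^{2d}$. A random rotation lets us run it inside $\mathbb R^d$.

**Proof of Theorem 1.** Enumerate $X$ as $(x_j)$ and put $\tau=2\sqrt{(\log N)/d}\le1/3$. Let $Q\in SO(d)$ be uniformly random and let $y_j=Qf(x_j)$. For a given pair of indices, (B2) shows that
$$
|\langle x_j-x_{j'},y_j-y_{j'}\rangle|\le\tau\|x_j-x_{j'}\|\,\|y_j-y_{j'}\| \tag{6}
$$
fails with probability at most $2N^{-2}$. There are fewer than $N^2/2$ pairs, so we may fix $Q$ for which (6) always holds.

Set $x_j(t)=(\cos t)x_j+(\sin t)y_j$. By (6), the number $\|x_j(t)-x_{j'}(t)\|^2$ lies between $1-\tau$ and $1+\tau$ times
$$
(\cos^2t)\|x_j-x_{j'}\|^2+(\sin^2t)\|y_j-y_{j'}\|^2.
$$
Hence the curves never collide. The ratio of the distances between two curves at any two times is at most
$$
e^\varepsilon\sqrt{\frac{1+\tau}{1-\tau}}=e^{\varepsilon+\operatorname{artanh}\tau}\le e^\sigma.
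$$
For each $t$, the vectors $a_j=x_j(t)$ and $b_j=\dot x_j(t)$ give $z_j(e^{i\omega})=x_j(t+\omega)$. They therefore satisfy (2) with $L=e^\sigma$. Since $2\operatorname{artanh}(e^{-\sigma})=\log\coth(\sigma/2)>\log(2/\sigma)$, we can choose
$$
\frac{\pi}{4\operatorname{artanh}(e^{-\sigma})}<\gamma<\gamma'<\frac{\pi}{2\log(2/\sigma)}.
$$

It remains to make the fields depend smoothly on time. Fix a smooth bump $\beta$ with $\beta(0)=1$, supported in a ball about $0$ of radius less than $\min_{t,\,j\ne j'}\|x_j(t)-x_{j'}(t)\|$. For $t_0\in[0,\pi/2]$, let $v$ be the field of strain at most $\gamma$ given by Lemma 11 at time $t_0$. The field
$$
x\longmapsto v(x)+\sum_j\beta(x-x_j(t))\big(\dot x_j(t)-v(x_j(t))\big)
$$
takes the value $\dot x_j(t)$ at $x_j(t)$. The coefficients in the sum vanish at $t=t_0$, so the strain is at most $\gamma'$ for $t$ near $t_0$.

A finite smooth partition of unity on $[0,\pi/2]$ combines these fields into one smooth, compactly supported, time-dependent field. It has strain at most $\gamma'$, and the curves $x_j(t)$ are among its trajectories. Its flow $F$ at time $\pi/2$ satisfies $F(x_j)=y_j$ and $\operatorname{dis}(F)\le\gamma'\pi/2$. Take $\Phi=Q^{-1}F$. ∎

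### 5.3 Proof of Theorem 2

Damelin and Fefferman (2014a) join rigid motions of nested clusters by slow twists, which are rotations whose angle depends on the distance to a centre. Kratsios and Hyndman (2021) use localized exponentials of position-dependent skew-symmetric matrices to move finitely many points while fixing the complement of a compact set.

A radial slow twist needs a wide annulus, and the data need not leave one empty. We instead let the angle depend on the size of the displacement itself. The twist then takes place in a thin tube around the data.

**Lemma 12 (Localized Change of Frame).** *Let $K\ge14dN$, $s>0$ and $0<\lambda\le1/2$. Let $\Gamma\subset\mathbb R^d$ satisfy $1\le|\Gamma|\le N$, and let $Q,Q'\in SO(d)$ satisfy*
$$
\|(Q'-Q)(x-x')\|\le\lambda\|x-x'\|\qquad\text{whenever }x,x'\in\Gamma\text{ and }\|x-x'\|>s.
$$
*Then there is a smooth map $u:\mathbb R^d\to\mathbb R^d$ such that:*

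*(i) $u(y)=0$ if $\operatorname{dist}(y,\Gamma)\ge K^3s/3$;*

*(ii) $Du(y)=Q'-Q$ if $\operatorname{dist}(y,\Gamma)<s$;*

*(iii) $Q+Du(y)$ is within $2\lambda+14/\log K$ of $SO(d)$, in operator norm, for every $y$;*

*(iv) for $x,x'\in\Gamma$, we have $\|u(x)\|\le Ks$ and $\|u(x)-u(x')-(Q'-Q)(x-x')\|\le2\lambda\|x-x'\|$.*

**Proof.** Write $Q^{-1}Q'=e^A$ as in (1). Let $Y$ be a maximal subset of $\Gamma$ whose mutual distances exceed $s$. By (1), the restriction of $A$ to $Y$ is $\frac\pi2\lambda$-Lipschitz. Lemma 8 extends it to a smooth $2\lambda$-Lipschitz map $\varphi$.

For each coordinate $l$, choose a smooth function $\beta_l:\mathbb R\to[0,1]$ that equals $1$ within distance $s$ of the set of $l$-th coordinates of $\Gamma$ and vanishes beyond distance $2s$ from that set. Define
$$
\Pi(y)_l=y_l-\int_{-\infty}^{y_l}\beta_l(t)\,dt.
$$
The map $\Pi$ is $1$-Lipschitz and satisfies $\|\Pi(y)-y\|\le4N\sqrt d\,s$. Its derivative vanishes wherever $\operatorname{dist}(y,\Gamma)<s$.

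Put $w(y)=Ay-\varphi(\Pi(y))$, so that $\|Dw\|\le\pi+1<5$. If $\operatorname{dist}(y,\Gamma)<s$, then some $x\in Y$ is within $2s$ of $y$, and
$$
\|w(y)\|\le\|A(y-x)\|+\|\varphi(x)-\varphi(\Pi(y))\|\le(2\pi+2+4N\sqrt d)\,s\le Ks. \tag{7}
$$

Choose smooth functions $\psi$ and $\chi$, with values in $[0,1]$, as follows.

- The function $\psi$ equals $1$ on $[0,Ks]$, vanishes on $[K^2s,\infty)$, and satisfies $|t\psi'(t)|\le2/\log K$.
- The function $\chi$ equals $1$ where $\operatorname{dist}(y,\Gamma)\le s$, vanishes where $\operatorname{dist}(y,\Gamma)\ge K^3s/3$, and satisfies $\|\nabla\chi\|\le4/(K^3s)$.

They are obtained by mollifying piecewise linear functions of $\log t$ and of $\operatorname{dist}(y,\Gamma)$, respectively. The function $\theta(y)=\chi(y)\psi(\|w(y)\|)$ is smooth, and
$$
\|w\|\,\|\nabla\theta\|\le\frac{10}{\log K}+\frac4K\le\frac{14}{\log K}. \tag{8}
$$
By (7), $\theta(y)=1$ wherever $\operatorname{dist}(y,\Gamma)<s$.

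Let $B_t=\int_0^te^{\omega A}\,d\omega$. Then $B_tA=e^{tA}-I$, and $\|B_t\|\le1$ for $t\in[0,1]$. Define
$$
u(y)=Q\,B_{\theta(y)}\,w(y).
$$
Property (i) is immediate. Differentiation gives
$$
Q+Du=Q\big(e^{\theta A}-B_\theta\,D(\varphi\circ\Pi)+e^{\theta A}w\,\nabla\theta^\top\big).
$$
This gives (ii), and together with (8) it gives (iii). On $\Gamma$ we have $u(x)=QB_1w(x)=(Q'-Q)x-QB_1\varphi(\Pi(x))$. Property (iv) follows from (7) and the Lipschitz bound on $\varphi\circ\Pi$. ∎

**Proof of Theorem 2.** Put
$$
K=\varepsilon^{-1/40}\ge14dN,\qquad s_k=K^{-3k}\operatorname{diam}X,\qquad\kappa_1=2C_0\,\kappa(d,N).
$$

**Step 1 – Clusters and their frames.** A *cluster of level $k$* is a connected component of the graph on $X$ that joins points at distance at most $s_k$. We always consider a cluster together with its level. Clusters of level $k$ have diameter at most $Ns_k$, and distinct ones are more than $s_k$ apart. The only cluster of level $0$ is $X$. Each cluster of level $k\ge1$ lies in one cluster of level $k-1$, called its parent. Fix a level $m$ at which all clusters are singletons.

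Let $\Gamma$ have level $k\le m$. Since $5N^2\sqrt\varepsilon\le K^{-18}/4$, Lemma 9(ii) gives $R_\Gamma\in O(d)$ with
$$
\|f(x)-f(x')-R_\Gamma(x-x')\|\le s_{k+6}/4\qquad(x,x'\in\Gamma). \tag{9}
$$

**Step 2 – A common orientation.** We find matrices $Q_\Gamma\in O(d)$, all of the same determinant, such that for every cluster $\Gamma$ of level $k$,
$$
\|f(x)-f(x')-Q_\Gamma(x-x')\|\le\kappa_1\|x-x'\|+s_{k+3}\qquad(x,x'\in\Gamma). \tag{10}
$$

If $N>2d$, take $\nu$ from Lemma 10. Let $Q_\Gamma$ be whichever of $R_\Gamma$ and $R_\Gamma(I-2\nu\nu^\top)$ has determinant $1$. Then (10) follows from (9).

Now let $N\le2d$. Call a cluster $\Gamma$ of level $k$ *thin* if some unit vector $\nu$ satisfies $|\langle\nu,x-x'\rangle|\le s_{k+3}/4$ for all $x,x'\in\Gamma$. Otherwise call it *thick*. For a thin cluster, both $R_\Gamma$ and $R_\Gamma(I-2\nu\nu^\top)$ satisfy (10), so either determinant is available. It suffices to show that $\det R_\Gamma$ is the same for all thick clusters.

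Let $\Gamma$ and $\Gamma'$ be thick, of levels $k\le k'$. Each has at least $d+1$ points. Since $N\le2d$, they intersect, and so $\Gamma'\subseteq\Gamma$. The set $\Gamma\setminus\Gamma'$ has at most $d-1$ points, so it lies on a hyperplane together with one point of $\Gamma'$. A unit normal $\nu$ of this hyperplane satisfies
$$
|\langle\nu,x-x'\rangle|\le\operatorname{diam}\Gamma'\le Ns_{k'}\qquad(x,x'\in\Gamma).
$$
Since $\Gamma$ is thick and $Ns_{k+4}\le s_{k+3}/4$, we must have $k'\le k+3$.

Suppose that the two determinants differ. Then $M=R_\Gamma^{-1}R_{\Gamma'}$ has a unit eigenvector $\nu'$ with eigenvalue $-1$. For $x,x'\in\Gamma'$, two applications of (9) give
$$
2|\langle\nu',x-x'\rangle|=|\langle\nu',(M-I)(x-x')\rangle|\le s_{k+6}/2\le s_{k'+3}/2.
$$
This contradicts the thickness of $\Gamma'$, and (10) follows.

After composing $f$ and all the $Q_\Gamma$ with one reflection if necessary, we may assume that every $Q_\Gamma$ lies in $SO(d)$.

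**Step 3 – Gluing the frames.** Put
$$
\lambda=2\kappa_1+2K^{-3},\qquad\eta=2\lambda+14/\log K.
$$
We choose the constant $c$ in the theorem so small that $\eta\le1/10$.

Let $\Gamma$ have level $k$, with $1\le k\le m$, and let $\Gamma^*$ be its parent. By (10), whenever $x,x'\in\Gamma$ and $\|x-x'\|>s_{k+1}$,
$$
\|(Q_\Gamma-Q_{\Gamma^*})(x-x')\|\le2\kappa_1\|x-x'\|+2s_{k+2}\le\lambda\|x-x'\|.
$$
Let $u_\Gamma$ be the map given by Lemma 12 with $s=s_{k+1}$, $Q=Q_{\Gamma^*}$ and $Q'=Q_\Gamma$. It vanishes wherever $\operatorname{dist}(y,\Gamma)\ge s_k/3$. Writing $Q_0$ for the frame of level $0$, define
$$
G(y)=Q_0y+\sum_{k=1}^m\ \sum_{\Gamma\text{ of level }k}u_\Gamma(y).
$$

We claim that $DG(y)$ is always within $\eta$ of $SO(d)$. If $\operatorname{dist}(y,X)>s_1/3$, then $DG(y)=Q_0$. Otherwise, let $k\le m$ be the largest level with $\operatorname{dist}(y,X)\le s_k/3$. Fix a point of $X$ nearest to $y$, and let $\Gamma_j$ be its cluster of level $j$.

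Every summand other than $u_{\Gamma_1},\dots,u_{\Gamma_k}$ vanishes near $y$. For $1\le j<k$ we have $\operatorname{dist}(y,\Gamma_j)<s_{j+1}$, so Lemma 12(ii) gives $Du_{\Gamma_j}(y)=Q_{\Gamma_j}-Q_{\Gamma_{j-1}}$. The sum telescopes to
$$
DG(y)=Q_{\Gamma_{k-1}}+Du_{\Gamma_k}(y),
$$
and the claim follows from Lemma 12(iii).

The map $G$ equals $Q_0$ outside a ball. It is therefore a proper local diffeomorphism of $\mathbb R^d$, hence a covering map, hence a diffeomorphism. The bounds $\|DG\|\le1+\eta$ and $\|(DG)^{-1}\|\le(1-\eta)^{-1}$ give $\operatorname{dis}(G)\le2\eta$.

**Step 4 – The residual on the data.** Let $x\ne x'$ be points of $X$. Let $k$ be the last level at which they share a cluster, and let $\Gamma_0\supseteq\dots\supseteq\Gamma_k$ be their common clusters. Then $\|x-x'\|>s_{k+1}$. At a point of $X$, only the summands whose clusters contain that point can be non-zero. We split the levels into three groups.

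- For $1\le j<k$, the two points are joined by a polygonal path with vertices in $\Gamma_k$ and steps of length at most $s_k\le s_{j+1}$. This path stays within $s_{j+1}/2$ of $\Gamma_j$. Lemma 12(ii) therefore gives
$$
u_{\Gamma_j}(x)-u_{\Gamma_j}(x')=(Q_{\Gamma_j}-Q_{\Gamma_{j-1}})(x-x').
$$
- For $j=k\ge1$, the same identity holds up to an error of at most $2\lambda\|x-x'\|$, by Lemma 12(iv).
- The levels $j>k$ contribute at most $\sum_{j>k}2Ks_{j+1}\le4K^{-2}s_{k+1}$, again by Lemma 12(iv).

Consequently,
$$
\|G(x)-G(x')-Q_{\Gamma_k}(x-x')\|\le(2\lambda+4K^{-2})\|x-x'\|.
$$
Together with (10), this shows that $f-G$ is Lipschitz on $X$ with constant at most $2\lambda+4K^{-2}+\kappa_1+K^{-6}\le2\eta$.

**Step 5 – Exact interpolation.** The map $G(x)\mapsto f(x)-G(x)$ is $4\eta$-Lipschitz on $G(X)$. Lemma 8 extends it to a smooth, compactly supported, $5\eta$-Lipschitz map $h$. Then $\Phi=(\mathrm{id}+h)\circ G$ is an alignment of $f$, with $\operatorname{dis}(\Phi)\le12\eta$. Since $\log K=\frac1{40}\log(1/\varepsilon)$, this is the stated bound. ∎

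### 5.4 Proof of Theorem 3

We bound $\Delta$ below by each term separately. The three-point example in Step 1 is that of Mahabadi et al. (2018). Step 2 is a quantitative version of the orientation obstruction of Damelin and Fefferman (2014a).

**Step 1 – The accuracy term.** Let $k=\lceil\log_2(3/\varepsilon)\rceil$ and $t=2^{-k}$. Define $f$ on $\{0,te_1,e_1\}$ by fixing $0$ and $e_1$ and sending $te_1$ to $-te_1$. Its distortion is $\log\frac{1+t}{1-t}\le3t\le\varepsilon$.

Let $\Phi$ be a homeomorphism extending $f$, with distortion $\delta$. We may assume that $\delta\le1/2$. Fix $h>0$ and put $z=\Phi(2he_1)-2\Phi(he_1)$. By surjectivity, there is a point $y$ with $\|\Phi(y)\|=h$ and $\langle z,\Phi(y)\rangle=h\|z\|$. Since $\Phi(0)=0$, it satisfies $\|y\|^2\le3h^2$.

Apply Lemma 9(i), with base point $0$, to the pairs $(2he_1,y)$ and $(he_1,y)$. This gives
$$
h\|z\|\le6\delta\cdot7h^2+12\delta\cdot4h^2=90\,\delta h^2.
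$$
Thus $\Phi(he_1)/h$ moves by at most $45\delta$ when $h$ is doubled. Over $k$ doublings it moves from $-e_1$ to $e_1$. Hence $\delta\ge2/(45k)\ge c/\log(1/\varepsilon)$.

**Step 2 – The orientation term.** Suppose that $N>2d$, and put $n=\lfloor(N-1)/2\rfloor\ge\max\{d,N/4\}$. We first find a set $Y$ of at most $n$ unit vectors and a number $\rho\le1$ such that
$$
\max_{y\in Y}|\langle z,y\rangle|\ge\rho\|z\|\quad(z\in\mathbb R^d),\qquad\rho\ge c\min\{\kappa(d,N),1\}. \tag{11}
$$
If $n<5d$, take the standard basis and $\rho=d^{-1/2}$.

Otherwise, put $b=\min\{d,\lfloor\log_5(n/d)\rfloor\}$ and split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. In the unit sphere of each block, take a $1/2$-net of at most $5^b$ points. The union $Y$ of these nets has at most $d\,5^b\le n$ points. Some block carries at least a fraction $\lceil d/b\rceil^{-1}$ of $\|z\|^2$, so (11) holds with $\rho=\frac12\lceil d/b\rceil^{-1/2}$.

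Let $\Sigma$ be a linear reflection and let $X=\{0\}\cup Y\cup tY$, with $t$ as in Step 1. Define $f$ to be the identity on $\{0\}\cup Y$ and $\Sigma$ on $tY$. Then $|X|\le N$ and $\operatorname{dis}(f)\le\log\frac{1+t}{1-t}\le\varepsilon$.

Suppose that a homeomorphism $\Phi$ extends $f$ with distortion $\delta<\rho/12$. For a unit vector $x$ and $y\in Y$, Lemma 9(i) gives
$$
|\langle\Phi(x)-x,y\rangle|\le12\delta<\rho.
$$
By (11), $\|\Phi(x)-x\|<1$. Hence the restriction of $\Phi$ to the unit sphere is homotopic in $\mathbb R^d\setminus\{0\}$ to the inclusion, and it has degree $1$.

The map $x\mapsto\Sigma\Phi(tx)/t$ also fixes $\{0\}\cup Y$ and has distortion $\delta$. The same argument therefore shows that $x\mapsto\Phi(tx)$ has degree $-1$ on the unit sphere. However, $x\mapsto\Phi(hx)$, for $t\le h\le1$, is a homotopy between these two maps that avoids $0$. This contradiction proves that $\Delta(d,N,\varepsilon)\ge\rho/12$. ∎

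### 5.5 Proofs of the Corollaries

**Proof of Corollary 4.** The lower bound is Theorem 3. If $\varepsilon\le(14dN)^{-40}$, the upper bound is Theorem 2.

Otherwise $14d^{a+1}>\varepsilon^{-1/40}$, so $\log(1/\varepsilon)\le C_a\log d$. If $c_a$ is small enough, the same inequality forces $d$ to be so large that $3\sqrt{(\log N)/d}\le d^{-1/3}\le1/4$. Then $\sigma\le2\max\{\varepsilon,d^{-1/3}\}\le1/2$, and
$$
\log(2/\sigma)\ge\min\big\{\log(1/\varepsilon),\tfrac13\log d\big\}\ge c_a\log(1/\varepsilon).
$$
Theorem 1 now gives the upper bound. For the last assertion, take $a=2$ and note that $2d\le d^2$. ∎

**Proof of Corollary 5.** If $\varepsilon\to0$ and $\log N=o(d)$, then $\sigma\to0$ and Theorem 1 applies. Conversely, if $\Delta\to0$, then Theorem 3 forces $\varepsilon\to0$ and $\kappa(d,N)\to0$. The latter implies that $\log N=o(d)$. ∎

**Proof of Corollary 7.** Let $\Phi_h$ be the piecewise affine interpolant of $\Phi$ on the standard triangulation of the grid $h\mathbb Z^d$. Since $\Phi$ is smooth and is affine outside a ball, $\Phi_h$ has finitely many affine pieces. For the same reason, $\Phi_h-\Phi$ tends to zero uniformly and in Lipschitz constant as $h\to0$.

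Fix a compactly supported, piecewise affine bump $\beta$ with $\beta(0)=1$ that vanishes at all non-zero differences of points of $X$. Put
$$
\Psi=\Phi_h+\sum_{x\in X}\beta(\,\cdot-x)\big(f(x)-\Phi_h(x)\big).
$$
Then $\Psi$ extends $f$. Moreover, $\Psi=(\mathrm{id}+g)\circ\Phi$, where the Lipschitz constant of $g=(\Psi-\Phi)\circ\Phi^{-1}$ tends to zero with $h$. For small $h$, the map $\Psi$ is therefore a homeomorphism with $\operatorname{dis}(\Psi)\le\operatorname{dis}(\Phi)+\eta$. Both $\Psi$ and $\Psi^{-1}$ are continuous and have finitely many affine pieces, so (B4) applies. ∎
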